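# Truthfulness with Value Bidders: When Is the Revenue Ratio 1/n?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value bidder seeks the most valuable package whose price does not exceed its value. Fadaei and Bichler (2016) state that, with $n\ge2$ such bidders and $m\ge2$ identical items, the best revenue ratio of a deterministic truthful mechanism is $1/n$. This statement is false in general, so it cannot be proved at full strength. We show that, for individually rational mechanisms, it holds exactly when $n=2$ and $m\ge3$, where the proof takes a few lines. For identical items we also give a deterministic truthful mechanism with ratio $1/5$. For heterogeneous items we give a short proof that the best ratio is indeed $1/n$, provided that $m$ is sufficiently large in terms of $n$. Neither impossibility proof assumes anonymity.

## 1. Introduction

A buyer who spends an allowance on behalf of someone else, such as an advertising agency, may gain nothing from the money left over. Prices then limit what he can buy, but do not affect how he ranks affordable packages. Fadaei and Bichler (2016) call such buyers *value bidders* and ask what fraction of the optimal revenue a truthful mechanism can collect from them.

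Selling everything to the highest bidder collects at least $1/n$ of the optimum. Their main theorem (Theorem 8) asserts that no deterministic truthful mechanism does better, for any $n\ge 2$ bidders and $m\ge2$ identical items. Their Corollary 3 asserts the same for heterogeneous items.

For $m<n$ both assertions fail for a simple reason: selling everything to the highest bidder already collects $1/m$ of the optimum. We show that assuming $m\ge n$ does not repair the main theorem, and we give short proofs of the bound in two settings where it is true.

### 1.1. Our results

Throughout, mechanisms are deterministic and individually rational, and valuations are monotone and normalized but otherwise arbitrary. We first determine when the stated theorem holds.

**Theorem 1.** *With $n\ge2$ value bidders and $m\ge2$ identical items, the best revenue ratio of a truthful mechanism is $1/n$ if $n=2$ and $m\ge3$. In every other case it is strictly larger.*

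The quickest counterexample with $m\ge n$ is in Section 5.1. In fact, the ratio does not tend to zero.

**Theorem 2.** *With $n\ge2$ value bidders and $m\ge2$ identical items, there is a truthful mechanism with revenue ratio $1/5$.*

The bound $1/n$ does hold when there are enough different items.

**Theorem 3.** *For every $n\ge2$ there is an $m_0(n)$ such that, with $n$ value bidders and $m\ge m_0(n)$ heterogeneous items, the best revenue ratio of a truthful mechanism is $1/n$.*

The original argument attempts to characterize truthful mechanisms through seven lemmas, and it assumes anonymity. Our proof of Theorem 3 consists of one lemma about a pair of bidders and a union bound. Its only outside ingredient is Ramsey's theorem for graphs, whose repeated use makes $m_0(n)$ very large.

### 1.2. Related literature

The closest work is Fadaei and Bichler (2016). Our comments and numbering refer to that preprint; a journal version appeared in 2017. Our Proposition 1 extends the argument of their Theorem 7 from three units to any $m\ge3$. We know of no other proof or earlier refutation of their main theorem.

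Value bidders who pay their bids behave like the bidders of Fotakis et al. (2017), who pay nothing but cannot overbid on the package they receive. Those authors characterize truthfulness by monotonicity, design greedy mechanisms, and rule out deterministic ratios above $1/2$ in combinatorial markets. Our Lemma 1 is a form of the easy direction of their characterization. In related models of value maximization, Wilkens et al. (2016) analyze greedy mechanisms with ratio $\Theta(1/n)$ for general outcomes, and Lu et al. (2023) obtain ratio $1/2$ for unit-demand bidders.

Several of our tools are familiar from quasi-linear mechanism design. Mu'alem and Nisan (2008) combine greedy rules by value and by density for single-minded bidders. Dobzinski et al. (2012) use random sampling to choose between selling the grand bundle and selling at a price per item. Our mechanism makes a similar choice deterministically. Rounding to a geometric grid appears in Goldberg and Hartline (2003). The proof of Theorem 3 mixes two profiles, as in the fooling-set arguments of Nisan and Segal (2006). It attaches items to pairs of bidders, as Christodoulou et al. (2023) attach tasks to pairs of machines.

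### 1.3. Paper structure

Section 2 fixes the model and Section 3 gives a way to build truthful mechanisms. Section 4 treats two bidders. Section 5 completes Theorem 1 and proves Theorem 2. Section 6, which depends only on Section 2, proves Theorem 3.

## 2. Preliminaries and notations

Each bidder $i$ has a valuation $v_i$ on packages of items, which is monotone and satisfies $v_i(\emptyset)=0$. In a *combinatorial market* all such valuations are allowed. In an *$n\times m$ market* the $m$ items are identical, and $v_i(s)$ denotes the value of $s$ units. A bidder who receives $S$ at price $p$ has utility $v_i(S)$ if $p\le v_i(S)$, and $-\infty$ otherwise.

**Definition 1.** A *mechanism* maps reported valuations to disjoint packages and payments. It is *truthful* if no bidder can raise his utility by misreporting, whatever the others report. It is *individually rational* if nobody pays more than his reported value for his package.

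Let $R$ be the sum of the payments, and let $\mathrm{OPT}$ be the largest total value of an allocation. A mechanism has *revenue ratio* $\alpha$ if $R\ge\alpha\,\mathrm{OPT}$ at every profile. The *best ratio* is the supremum over truthful, individually rational mechanisms.

The *grand bundle auction* sells all items to the bidder who bids most for them, at his bid, with ties broken by index. It is truthful, because the winner has his best package and a loser can win only at a price above his value. Its ratio is at least $1/\min(n,m)$, because at most $\min(n,m)$ bidders contribute to $\mathrm{OPT}$.

## 3. Truthful mechanisms from acceptance rules

In an $n\times m$ market, a *bid* is a pair $(i,s)$ with $1\le s\le m$. Its amount is the reported value $v_i(s)$.

**Definition 2 (Acceptance rule).** An acceptance rule decides whether to accept the bid $(i,s)$ using only $v_i(s)$ and the other bidders' reports. Raising $v_i(s)$ must preserve acceptance. Each bidder receives the largest $s$ for which his bid is accepted and pays $v_i(s)$. If he has no accepted bid, he receives and pays nothing.

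**Lemma 1.** *An acceptance rule that never allocates more than $m$ units is a truthful, individually rational mechanism.*

*Proof.* Individual rationality is immediate. Suppose that a misreport $v_i'$ wins $s\ge1$ units. If $v_i'(s)>v_i(s)$, the utility is $-\infty$. Otherwise the true bid for $s$ units is also accepted, so the truth wins at least $s$ units at an affordable price. ∎

We write
$$h=\lfloor m/2\rfloor,\qquad a_i=v_i(h),\qquad b_i=v_i(m).$$
In any allocation, at most one bidder receives more than $h$ units.

Give each bidder a *score* $c_i$, a nondecreasing function of $b_i$. Rank the bidders by decreasing score, with ties broken by index. The first is the *leader*. The *rival* of $j$ is the highest-ranked bidder other than $j$, so his identity does not depend on $j$'s report.

**Definition 3 (Half-bundle mechanism).** For each $j\ne t$, fix a threshold $\theta_{jt}\in[0,\infty]$. It may depend only on $c_t$ and on the reports of bidders other than $j$ and $t$, and it must be nondecreasing in $c_t$. Say that $j$ *blocks* $t$ if $a_j\ge\theta_{jt}$. Accept exactly the following bids:

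1. $(t,m)$, if $t$ is the leader and nobody blocks him;
2. $(j,h)$, if $j$ blocks his rival and $a_j$ is one of the two largest of $a_1,\dots,a_n$, with ties broken by index.

**Lemma 2.** *Every half-bundle mechanism is feasible, truthful and individually rational.*

*Proof.* Condition 1 depends on $t$'s report only through $b_t$, and condition 2 depends on $j$'s report only through $a_j$. Both are monotone in these amounts. If condition 1 holds, then $t$ is the unblocked rival of everyone else, so nobody else has an accepted bid. Otherwise at most two bidders receive $h$ units each. Lemma 1 applies. ∎

Two of our mechanisms use *$r$-rounded scores*, where $r>1$. Here $c_i$ is the largest power $r^\ell\le b_i$ with integer exponent $\ell\equiv i\pmod n$, and $c_i=0$ if $b_i=0$. Thus $c_i\le b_i\le r^nc_i$. The quotient of two bidders' positive scores is a power of $r$ whose exponent is not divisible by $n$.

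When bounding a ratio, we assume that the leader's score is positive, since otherwise $\mathrm{OPT}=0$.

## 4. Markets with two bidders

We begin with the cases in which the stated theorem is true.

**Proposition 1.** *For $m\ge3$, the best ratio in the $2\times m$ market is $1/2$.*

*Proof.* The grand bundle auction attains $1/2$. Suppose that a truthful mechanism has ratio $\alpha>1/2$, and choose $\varepsilon>0$ with $1+\varepsilon m<2\alpha$. Let $u(s)=1+\varepsilon s$ for $s\ge1$. Let $u'(s)=u(s)$ for $s\ge m-1$, and $u'(s)=0$ otherwise.

At each of the profiles $(u,u)$, $(u',u)$ and $(u,u')$ we have $\mathrm{OPT}\ge2$, so both bidders must receive positive value. At $(u,u)$ one bidder receives at most $h\le m-2$ units. By reporting $u'$ he receives $s\ge m-1$ units and pays at most $u'(s)=u(s)$. This contradicts truthfulness. ∎

With two units, a better ratio is possible.

**Proposition 2.** *The $2\times2$ market has a truthful mechanism with ratio $6/11$.*

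*Proof.* Use the half-bundle mechanism with $r$-rounded scores, $r=6/5$, and $\theta_{jt}=c_t/r$. For the analysis, call the leader bidder 1 and measure money so that $c_1=1$. Then $c_2\le1/r$ and $b_1,b_2\le r^2$.

If $a_2<1/r$, the leader wins both units and $R=b_1\ge1$. Otherwise bidder 2 wins one unit and $R\ge a_2\ge1/r$. In that case either bidder 1 wins the other unit, or $a_1<c_2/r\le a_2/r$.

In every case $R\ge1/r$ and $a_1+a_2\le(1+1/r)R$. Hence
$$\mathrm{OPT}=\max(b_1,b_2,a_1+a_2)\le\max(r^3,\,1+1/r)\,R=\tfrac{11}{6}R.\qquad∎$$

## 5. Deterministic mechanisms for larger markets

### 5.1. Four or more bidders

The next mechanism gives everything to the leader unless two other bidders each offer at least two thirds of his bid for $h$ units.

**Proposition 3.** *For $n\ge4$ and $m\ge2$, the $n\times m$ market has a truthful mechanism with ratio $\min\{\frac{3}{2n+3},\frac4{3n}\}>\frac1n$.*

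*Proof.* Use the half-bundle mechanism with $c_i=b_i$ and
$$\theta_{jt}=\begin{cases}\frac23b_t&\text{if }a_k\ge\frac23b_t\text{ for some }k\notin\{j,t\},\\ \infty&\text{otherwise.}\end{cases}$$
This is nondecreasing in $b_t$. Let $B=\max_i b_i$, and call $j$ *high* if $a_j\ge\frac23B$.

Suppose that at most one non-leader is high. Then nobody blocks the leader, and $R=B$. In any allocation, at most three bidders obtain value $\frac23B$ or more: the leader, a high non-leader, and a bidder with more than $h$ units. Thus
$$\mathrm{OPT}\le3B+\tfrac23(n-3)B=\tfrac{2n+3}{3}R.$$

Suppose instead that at least two non-leaders are high. Any bidder and his rival include the leader, so some high bidder lies outside this pair. Therefore every high bidder blocks his rival. The two largest $a_j$ are both accepted, so $R\ge\frac43B$, while $\mathrm{OPT}\le nB$. ∎

**Example 1.** Consider a $4\times4$ market with these values. The values of one and three units do not affect the outcome.

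| | 2 units | 4 units |
|---|---|---|
| Bidder 1 | 0 | 12 |
| Bidder 2 | **10** | 11 |
| Bidder 3 | **9** | 10 |
| Bidder 4 | 1 | 2 |

Bidders 2 and 3 win two units each. To win all four units, bidder 1 would have to pay more than $13.5$, and anyone else more than $12$. To win two units, bidder 1 or 4 would have to pay at least $9$.

This locates an error in the original proof. Lemma 7 of Fadaei and Bichler (2016) claims that a bidder with the strictly highest $b_i$ must receive every unit. Its proof infers from anonymity that each bidder receives a fixed share of $m/n$ units whenever the grand bundle is not sold. The mechanism above uses names only to break ties, yet the bids determine who receives a share.

### 5.2. Three bidders

This case is needed only to complete the classification, and we do not optimize the constants.

**Proposition 4.** *For $m\ge2$, the $3\times m$ market has a truthful mechanism with ratio $1001/3002>1/3$.*

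*Proof.* Use the half-bundle mechanism with $r$-rounded scores and $r=1.001$. Let $k$ denote the bidder other than $j$ and $t$, and define $\theta_{jt}$ by the first line that applies:
$$\theta_{jt}=\begin{cases}0.6\,c_t&\text{if }a_k\ge0.6\,c_t,\\ 0.9\,c_t&\text{if }c_t\le rc_k,\\ 0.97\,c_t&\text{if }c_t\le r^2c_k,\\ c_t&\text{otherwise.}\end{cases}$$
This is nondecreasing in $c_t$. We show that $\mathrm{OPT}\le(2+1/r)R$, where $2+1/r=3002/1001>2.999$.

For the analysis, name the bidders in rank order and measure money so that $c_1=1$. Then $c_2\le r^{-1}$, $c_3\le r^{-2}$, and all values are at most $r^3<1.004$. Since no score equals $r^{-3}$,
$$c_k<r^{-2}\quad\text{implies}\quad b_k\le1/r.\tag{1}$$
Call $j$ *high* if $a_j\ge0.6$. Only high bidders can block bidder 1. Fix an optimal allocation.

*Case 1: nobody blocks bidder 1.* Then $R=b_1\ge1$. The optimum gives at most $h$ units to some $j\in\{2,3\}$; let $k$ be the other. We have $a_j<\theta_{j1}$. If $\theta_{j1}\le0.97$, then $a_j+b_k<1.974$. Otherwise (1) gives $a_j+b_k<1+1/r$. Either way, $\mathrm{OPT}\le R+1+1/r\le(2+1/r)R$.

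*Case 2: bidder 1 is blocked, and bidder 3 and another bidder are high.* Because bidder 3 is high, any high bidder in $\{1,2\}$ blocks his rival. Bidder 3 does so too: either bidder 2 is high and $\theta_{31}=0.6$, or bidder 3 is the only possible blocker of bidder 1. So two high bidders win, $R\ge1.2$, and $\mathrm{OPT}\le3.012\le2.51R$.

*Case 3: bidder 1 is blocked, and Case 2 does not hold.* There are two possibilities:

- Bidder 3 is the only high bidder. Then he blocks bidder 1 and wins, with $a_3\ge\theta_{31}\ge0.9$.
- Bidder 3 is not high. Then bidder 2 blocks bidder 1 and wins, with $a_2\ge\theta_{21}\ge0.97$.

So $R\ge0.9$. If the optimum gives at most $h$ units to a bidder who is not high, then $\mathrm{OPT}\le0.6+2.008<2.9R$.

Otherwise we are in the second possibility, the optimum gives bidder 3 more than $h$ units, and bidders 1 and 2 are high. Hence $\mathrm{OPT}\le a_1+a_2+b_3$. If bidder 1 blocks bidder 2, then $R=a_1+a_2$ and $\mathrm{OPT}\le2R$. So assume $a_1<\theta_{12}$.

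- If $c_3=r^{-2}$, then $c_2=r^{-1}$ and $\theta_{12}\le0.9$. Thus $a_1+b_3<1.904<1.97a_2$, and $\mathrm{OPT}\le2.97R$.
- If $c_3<r^{-2}$, then $a_2\ge\theta_{21}=1$. Also $a_1<c_2\le1/r$, and $b_3\le1/r$ by (1). Thus $\mathrm{OPT}\le(1+2/r)R\le(2+1/r)R$. ∎

*Proof of Theorem 1.* Propositions 1–4 cover all $n,m\ge2$. ∎

### 5.3. A constant ratio

Use the scores $c_i=b_i$. The *density* of the bid $(i,s)$ is $v_i(s)/s$. List all bids by decreasing density, breaking ties by a fixed order on the pairs $(i,s)$.

For a set $P$ of bids, let $d_j(P)$ be the largest $s$ with $(j,s)\in P$, or $0$ if there is none. The bid $(i,s)$ *fits* if $s+\sum_{j\ne i}d_j(P)\le m$, where $P$ is the set of bids before it in the list.

Let $L(x)$ be the set of bids of density at least $3x/m$, and put $y_j(x)=v_j(d_j(L(x)))$. This number depends only on $v_j$ and $x$, and it is nonincreasing in $x$.

**Definition 4 (Density mechanism).** Accept the bid $(i,s)$ exactly when at least one of the following holds:

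- **(A)** $s=m$, bidder $i$ is the leader, and $\sum_{j\ne i}y_j(b_i)\le b_i$.
- **(B)** With $t$ the rival of $i$, the bid fits, belongs to $L(b_t)$, and satisfies
$$v_i(s)+\sum_{j\notin\{i,t\}}y_j(b_t)>b_t.$$

The inequality in (B) counts only the amount that $i$ would pay for this bid. He therefore cannot qualify by inflating a bid that he does not win.

**Lemma 3.** *The density mechanism is feasible, truthful and individually rational.*

*Proof.* Both conditions depend on $i$'s report only through $v_i(s)$. Both persist when $v_i(s)$ rises; in particular, the set of other bidders' bids preceding $(i,s)$ can only shrink. By Lemma 1, it remains to check feasibility.

Suppose that (A) holds for the leader $t$. A bid $(i,s)\in L(b_t)$ with $i\ne t$ has $v_i(s)\le y_i(b_t)$, so it violates the inequality in (B). Thus only $t$ receives units.

Otherwise every winning bid fits. The last winning bid in the list is preceded by all the others, so their total size is at most $m$. ∎

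*Proof of Theorem 2.* Let $t$ be the leader, $B=b_t>0$ and $L=L(B)$. For a set $P$ of bids, put $Y(P)=\sum_{j\ne t}v_j(d_j(P))$.

If every bid outside $P$ has density at most $q\ge0$, then $v_j(s)\le v_j(d_j(P))+qs$ for all $j$ and $s$. Summing over an optimal allocation gives
$$\mathrm{OPT}\le B+Y(P)+qm.\tag{2}$$

If $Y(L)\le B$, then (A) holds and $R=B$. Taking $P=L$ and $q=3B/m$ in (2) gives $\mathrm{OPT}\le5R$.

Now suppose that $Y(L)>B$. Let $P$ be the longest initial segment of $L$ with $\sum_jd_j(P)\le m$. Write $d_j=d_j(P)$ and $Y=Y(P)$. We claim that
$$Y>B\qquad\text{and}\qquad\mathrm{OPT}\le5Y.$$
If $P=L$, this follows from (2) with $q=3B/m$. Otherwise let $(k,s)$ be the next bid in $L$, and let $q$ be its density. Then $s+\sum_{j\ne k}d_j>m$, and all bids in $P$ have density at least $q$. Therefore
$$3B\le qm<v_k(s)+\sum_{j\ne k}v_j(d_j)\le2B+Y.$$
So $Y>B$, and (2) gives $\mathrm{OPT}\le3B+2Y\le5Y$. This proves the claim.

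Finally, take any $i\ne t$ with $d_i>0$. The bid $(i,d_i)$ lies in $P$, so it fits and belongs to $L$. Moreover,
$$v_i(d_i)+\sum_{j\notin\{i,t\}}y_j(B)\ge Y>B.$$
The bid is accepted by (B), so $i$ pays at least $v_i(d_i)$. Hence $R\ge Y\ge\mathrm{OPT}/5$. ∎

## 6. The ratio 1/n in combinatorial markets

We construct profiles at which all bidders could be satisfied together, and show that at one of them a truthful mechanism satisfies at most one. We use the following case of the theorem of Ramsey (1930): *for every positive integer $C$ there is a $Q$ such that every coloring of the edges of a complete graph on at least $Q$ vertices with $C$ colors has four vertices whose six edges share one color.*

### 6.1. The valuations

Number the pairs of bidders $e=1,\dots,N$, where $N=\binom n2$. Each pair $e$ has its own good, of which there are $K_e+1$ copies. Recursively, set $K_e=NQ_e$, where $Q_e$ is given by Ramsey's theorem for
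$$C_e=\prod_{g<e}(K_g+2)^2$$
colors. Put $m_0(n)=\sum_e(K_e+1)$. Any further items are worthless to everyone.

Fix $\varepsilon>0$. Let $|S|_e$ be the number of copies of good $e$ in a package $S$, and let $w(S)=\sum_ew_e|S|_e$. Choose the weights so that $w_e>\sum_{g>e}(K_g+1)w_g$ for every $e$, and scale them so that $w(S)\le\varepsilon$ for every $S$. Then $w$ compares packages lexicographically:
$$w(S)\ge w(S')\ \text{ and }\ |S|_g=|S'|_g\text{ for all }g<e\quad\Longrightarrow\quad|S|_e\ge|S'|_e.\tag{3}$$

Each $x\in X=\prod_e\{1,\dots,K_e\}$ defines a profile. For the pair $e=\{i,j\}$ with $i<j$, bidder $i$ *needs* $x_e$ copies of good $e$, and bidder $j$ needs $K_e+1-x_e$. A bidder values $S$ at $1+w(S)$ if $S$ meets all his needs, and at $0$ otherwise.

These valuations are monotone and normalized. All needs can be met at once, so $\mathrm{OPT}\ge n$. A bidder is *served* if his package meets his needs.

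### 6.2. Two bidders are rarely served together

**Lemma 4.** *Fix a truthful, individually rational mechanism, a pair $e=\{i,j\}$ with $i<j$, and all coordinates of $x$ except $x_e$. Then $i$ and $j$ are both served for fewer than $Q_e$ values of $x_e$.*

*Proof.* Only the valuations of $i$ and $j$ depend on $x_e$. Let $\langle y,z\rangle$ be the profile in which $i$ has his valuation for $x_e=y$ and $j$ has his valuation for $x_e=z$. Let $S(y,z)$ and $T(y,z)$ be their respective packages.

Suppose that a bidder overstates his need and is served. His true value for the package equals his reported value, so he can afford it. Truthfulness therefore gives:

- **(a)** If $y\le y'$ and $i$ is served at $\langle y',z\rangle$, then he is served at $\langle y,z\rangle$, and $w(S(y,z))\ge w(S(y',z))$.
- **(b)** If $z'\le z$ and $j$ is served at $\langle y,z'\rangle$, then he is served at $\langle y,z\rangle$, and $w(T(y,z))\ge w(T(y,z'))$.

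Let $Z$ be the set of $y$ for which both are served at $\langle y,y\rangle$. For $y<z$ in $Z$, both are served at $\langle y,z\rangle$, by (a) with $y'=z$ and (b) with $z'=y$. Color the edge $\{y,z\}$ by the list
$$\big(|S(y,z)|_g,\ |T(y,z)|_g\big)_{g<e}.$$
There are at most $C_e$ colors. If $|Z|\ge Q_e$, then there are $y_1<y_2<y_3<y_4$ in $Z$ whose edges share one color. By (a), (b) and (3),
$$|S(y_1,y_4)|_e\ge|S(y_3,y_4)|_e\ge y_3,$$
$$|T(y_1,y_4)|_e\ge|T(y_1,y_2)|_e\ge K_e+1-y_2.$$
Since $y_3>y_2$, the mechanism allocates more than $K_e+1$ copies of good $e$ at $\langle y_1,y_4\rangle$. This is impossible. ∎

*Proof of Theorem 3.* The grand bundle auction attains $1/n$. Now fix any truthful, individually rational mechanism. By Lemma 4, each pair $e$ is served together at a fraction less than $Q_e/K_e=1/N$ of the points of $X$. There are $N$ pairs, so at some $x\in X$ at most one bidder is served. At that profile $R\le1+\varepsilon$ and $\mathrm{OPT}\ge n$. Since $m_0(n)$ does not depend on $\varepsilon$, the ratio is at most $1/n$. ∎

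## 7. Conclusions

For identical items and $n,m\ge2$, the ratio $1/n$ is best possible only with two bidders and at least three units, and a deterministic truthful mechanism can always collect a fifth of the optimum. With sufficiently many heterogeneous items, the grand bundle auction has the best possible worst-case ratio, as Fadaei and Bichler claimed.

We have not determined the best constant for identical items that is valid for all $n$ and $m$, which lies between $1/5$ and $1/2$. Nor have we determined the smallest possible $m_0(n)$, which is at least $n$.
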